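# Causal Solutions to the Complete Vehicle Energy Management Problem via Price Feedback: An Inverse-Square Law for Large Buffers

Claude

*Autonomous unpublished manuscript*

**Abstract**—Global solutions to the Complete Vehicle Energy Management (CVEM) problem are computed for a known drive cycle, whereas a vehicle must be controlled causally. We determine the best causal performance for a network with $n$ large buffers without self-discharge, whose converters may be nonconvex. We assume a uniformly ergodic Markov load, some control authority over all buffers at every load, and a nondegenerate quadratic maximum of the averaged dual function. As the buffer size $B$ grows, the least causal fuel rate exceeds its infinite-buffer value by $(\rho+o(1))/B^2$. The constant $\rho$ is the value of a convex design problem. It is approached by static feedback from stored energies to energy prices, and the buffer limits are never violated. Moreover, a semidefinite program of order $2n$ yields an explicit controller whose excess fuel is asymptotically within a factor $120+16\ln n$ of that of the global solution with complete preview.

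## I. INTRODUCTION

Complete Vehicle Energy Management (CVEM) coordinates all the energy converters and buffers of a vehicle so as to minimize fuel consumption. Romijn et al. [2] decomposed this optimal control problem over the subsystems. Padilla, Belgioioso and Donkers [1] studied its global solutions and proposed a parallel splitting algorithm for it. The formulation of [1] takes the whole load sequence as given, so its solution is a benchmark that no on-board controller can implement. This leaves two questions: how well can a causal controller perform, and can a good one be designed when there are many buffers?

Stochastic dynamic programming [3] answers the first question numerically, but its grid grows exponentially with the number of buffers. A common alternative is the equivalent consumption minimization strategy (ECMS), which minimizes fuel plus a price for stored energy and adapts that price on line [4]. Tangent-shaped adaptation rules have been used for one battery [5].

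Several asymptotic results are related. Berry and Gallager [6] found an inverse-square trade-off between transmission power and queueing delay, and Neely [7] attained it for several queues up to logarithmic factors. For one battery of size $B$, Srivastava and Koksal [8] obtained a gap of order $(\ln B/B)^2$ with a small probability of depletion. Suboptimality bounds for storage networks are given in [9], a worst-case price of causality in [10], and limits for trading with storage in [11]. The closest results concern diffusions. Lasry and Lions [12] studied the Bellman equation of a Brownian motion confined to a domain. Lifshits and Setterqvist [13] compared clairvoyant and causal pursuit of a scalar Brownian motion, and found that a tangent drift is optimal for Markovian pursuit.

In this paper, we treat the discrete-time network itself, with $n$ coupled buffers and hard limits. Let $J_{\rm c}(B)$ and $J_{\rm o}(B)$ be the optimal causal and off-line fuel rates, and let $J_\infty$ be the rate with unlimited buffers. Under Assumptions 1–3 below, we prove two results.

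1) The limit of $B^2(J_{\rm c}(B)-J_\infty)$ exists and depends on the vehicle and the load only through two $n\times n$ matrices. ECMS with a static price law comes arbitrarily close to it, and the choice of that law is a convex problem (Theorem 1).

2) A semidefinite program gives an explicit price law whose asymptotic excess fuel is within a factor $120+16\ln n$ of $J_{\rm o}(B)-J_\infty$, provided that the buffer flows have nonzero long-run variance (Theorem 2). The factor does not depend on the topology, the capacity ratios or the conditioning of the losses.

To our knowledge, neither result has been established for coupled buffers. We use the classical tools of perturbed test functions [14], the Legendre transformation of a Bellman equation [15], and linear matrix inequalities for quadratic control [16]. The main new step is Lemma 4, which turns soft state limits into hard ones at a loss that does not depend on the dimension.

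*Nomenclature:* $D=[-1,1]^n$, $|\cdot|$ is the Euclidean norm, and $|y|_H^2=y^\top Hy$. For a probability measure $\pi$ and a transition kernel $P$, we write $\pi g=\int g\,d\pi$ and $Pg(w)=\int g(w')P(w,dw')$. Positive constants $c,C$ may change from line to line and never depend on $B$. Order symbols refer to $B\to\infty$ for a fixed network.

## II. CVEM AS A CAUSAL CONTROL PROBLEM

This section describes the network and the two optimal control problems to be compared. It then derives a one-step estimate, which gives a lower bound for every causal controller.

### A. Power Network Model

As in [1], converters exchange power at nodes that either conserve or dissipate energy. Some converters feed a buffer. We consider buffers without self-discharge, like the battery in the example of [1], so that

$$x_{k+1}=x_k+u_k,\qquad x_k\in BD,\qquad x_0=0. \tag{1}$$

Each buffer is measured from its midpoint in its own unit. The capacity ratios are thus arbitrary but fixed, and $B$ is their common scale.

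The load state $w_k$ contains the exogenous powers and any operating conditions that affect the converters. Let $\varphi(u,w)$ be the least fuel with which the network serves the load $w$ during one step while delivering $u$ to the buffers. Set $\varphi=+\infty$ if this is impossible, and let $\mathcal U(w)=\{u:\varphi(u,w)<\infty\}$. All conversion losses, node balances and power limits are contained in $\varphi$. No converter equation is relaxed, and $\varphi$ need not be convex.

**Assumption 1:** The load is a stationary Markov chain on a Polish space, with kernel $P$ and law $\pi$. For some $\vartheta<1$, $\sup_w\|P^k(w,\cdot)-\pi\|_{\rm TV}\le C\vartheta^k$.

**Assumption 2:** The function $\varphi$ is Borel, lower semicontinuous in $u$, and uniformly bounded where it is finite. There are $0<\underline u\le\bar u$ such that $\{|u|\le\underline u\}\subseteq\mathcal U(w)\subseteq\{|u|\le\bar u\}$ for all $w$.

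Assumption 1 covers independent loads and all finite irreducible aperiodic chains. The first inclusion in Assumption 2 says that, at every load, the buffers can be charged or discharged at some small rate.

### B. Optimal Control Problems and Prices

A causal controller selects $u_k$ from $w_0,\dots,w_k$, possibly with independent randomization, and satisfies (1) almost surely. Define

$$J_{\rm c}(B)=\inf_{\rm causal}\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{k<T}\varphi(u_k,w_k),\qquad J_{\rm o}(B)=\liminf_{T\to\infty}\frac1T\,\mathbb E\min_{u\text{ s.t. }(1)}\sum_{k<T}\varphi(u_k,w_k).$$

The inner minimum in $J_{\rm o}$ is the global optimum sought in [1].

For a vector $p$ of buffer prices, let $h(p,w)=\min_u\{\varphi(u,w)-p^\top u\}$. The averaged dual function $\bar h(p)=\pi h(p,\cdot)$ is concave and at most $C-\underline u|p|$. It therefore has a maximizer $p^*$, and we put $J_\infty=\bar h(p^*)$.

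**Assumption 3:** For some $H\succ0$, $\;\bar h(p^*-q)=J_\infty-\frac12|q|_H^2+o(|q|^2)$ as $q\to0$.

Suppose, for instance, that there are finitely many load states, and that each minimizer at $p^*$ is unique with $\varphi$ of class $C^2$ and $\nabla_u^2\varphi\succ0$ nearby. Then Assumption 3 holds, and $H$ is the mean of $(\nabla_u^2\varphi)^{-1}$ at these minimizers. Only the average $\bar h$ has to be regular, so switching decisions are also allowed (Section V).

Introduce

$$\ell(u,w)=\varphi(u,w)-p^{*\top}u-h(p^*,w),\qquad e(q,w)=\min_u\{\ell(u,w)+q^\top u\},\qquad \bar e(q)=\pi e(q,\cdot).$$

On $\mathcal U(w)$ we have $0\le\ell\le\bar\ell$ for a constant $\bar\ell$. The sum of the $u_k$ is bounded by (1). Hence the fuel rate of any controller is $J_\infty$ plus the long-run mean of $\ell$, and $J_\infty\le J_{\rm o}\le J_{\rm c}$.

The function $e$ is concave and $\bar u$-Lipschitz in $q$, and $\bar e(q)=\bar h(p^*-q)-J_\infty$. Therefore

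$$-C|q|^2\le\bar e(q)\le-c\min\{|q|^2,|q|\}. \tag{2}$$

Along any coordinate axis, the jump of the derivative of $e(\cdot,w)$ at zero is the width of the set $\{\ell(\cdot,w)=0\}$. These jumps have mean zero by Assumption 3. Thus $\ell(\cdot,w)$ has a unique zero for $\pi$-almost every $w$. Let $u^*(w)$ be a measurable choice of zero. Then $\pi u^*=\nabla\bar e(0)=0$. We define

$$\Sigma=\sum_{j\in\mathbb Z}\mathbb E\big[u^*(w_0)u^*(w_j)^\top\big]\succeq0 .$$

The matrix $H$ measures how the mean buffer flows respond to prices, and $\Sigma$ measures how they fluctuate at the constant price $p^*$. We allow $\Sigma$ to be singular, which can happen when one load drives several buffers.

For $V\in C^2$, set

$$\mathcal FV=\tfrac12\operatorname{tr}(\Sigma\nabla^2V)-\tfrac12|\nabla V|_H^2,\qquad \rho=\sup_{V\in C^2(\mathbb R^n)}\ \min_{x\in D}\mathcal FV(x). \tag{3}$$

### C. A One-Step Estimate

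For bounded $g$, let $Zg=\sum_{j\ge0}(P^jg-\pi g)$. Then $\|Zg\|_\infty\le C\|g\|_\infty$ and $PZg-Zg=\pi g-g$. Put

$$\zeta=PZu^*,\qquad M=u^*u^{*\top}+u^*\zeta^\top+\zeta u^{*\top},$$

so that $\pi M=\Sigma$. Given a $C^2$ function $V$ on an open set, write $G(x)=V(x/B)$, $q=\nabla G(x)$ and $S=\nabla^2G(x)$. Define

$$\Phi(x,w)=G(x)+Z[e(q,\cdot)](w)+\tfrac12\operatorname{tr}\big(S\,ZM(w)\big).$$

For $u\in\mathcal U(w)$, let

$$\Delta=\ell(u,w)+P[\Phi(x+u,\cdot)](w)-\Phi(x,w),\qquad \gamma=\ell(u,w)+q^\top u-e(q,w)\ge0 .$$

**Lemma 1:** Let Assumptions 1–3 hold.

(a) If $G$ is defined and $\|\nabla^2G\|\le\bar S$ on the segment $[x,x+u]$, then $|\Delta-\gamma-\bar e(q)|\le C\bar S$.

(b) Fix a compact subset of the domain of $V$. There are bounded functions $\varepsilon_B\ge0$ with $\pi\varepsilon_B\to0$ such that, for large $B$ and all $x/B$ in this subset,

$$\big|\Delta-\gamma-B^{-2}\mathcal FV(x/B)\big|\le CB^{-3/2}\ell(u,w)+B^{-2}\varepsilon_B(w). \tag{4}$$

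*Proof:* Let $q',S'$ be the values of $q,S$ at $x+u$. The identity for $Z$ gives $\Delta=\gamma+\bar e(q)+\frac12\operatorname{tr}(\Sigma S)+R$, where

$$R=\big[G(x+u)-G(x)-q^\top u\big]+PZ[e(q',\cdot)-e(q,\cdot)](w)-\tfrac12\operatorname{tr}(SM(w))+\tfrac12\operatorname{tr}\big((S'-S)PZM(w)\big).$$

Each term of $R$, as well as $\operatorname{tr}(\Sigma S)$, is bounded by $C\bar S$. This proves (a).

In case (b), we have uniformly $q,q'=O(B^{-1})$ and $S=O(B^{-2})$. Moreover, $\nabla^2G$ varies by $o(B^{-2})$ on the segment. Hence the first term of $R$ is $\frac12u^\top Su+o(B^{-2})$, the last is $o(B^{-2})$, and $q'-q=Su+o(B^{-2})$.

Let $\omega_B(w)=\sup\{|v-u^*(w)|:\ell(v,w)\le B^{-1/2}\}$. Lower semicontinuity, uniqueness of the zero and dominated convergence give $\pi\omega_B\to0$. A minimizer $v$ in $e(q,w)$ satisfies $\ell(v,w)\le2\bar u|q|\le B^{-1/2}$, and the same holds for a minimizer $v'$ in $e(q',w)$. The difference $e(q',w)-e(q,w)$ lies between $(q'-q)^\top v'$ and $(q'-q)^\top v$, so

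$$|e(q',w)-e(q,w)-(q'-q)^\top u^*(w)|\le|q'-q|\,\omega_B(w).$$

The second term of $R$ thus differs from $(q'-q)^\top\zeta(w)$ by at most $|q'-q|\,\tilde\omega_B(w)$, where

$$\tilde\omega_B=\sum_{j\ge1}\min\{C\vartheta^j,\;P^j\omega_B+\pi\omega_B\},\qquad \pi\tilde\omega_B\le\sum_{j\ge1}\min\{C\vartheta^j,2\pi\omega_B\}\to0 .$$

Since $\frac12\operatorname{tr}(SM)=\frac12u^{*\top}Su^*+u^{*\top}S\zeta$, we obtain

$$|R|\le CB^{-2}\big(|u-u^*(w)|+\tilde\omega_B(w)\big)+o(B^{-2}).$$

Finally, $|u-u^*|\le\omega_B+2\bar uB^{1/2}\ell$, and Assumption 3 gives $\bar e(q)+\frac12\operatorname{tr}(\Sigma S)=B^{-2}\mathcal FV(x/B)+o(B^{-2})$. ∎

### D. A Lower Bound for Causal Controllers

**Lemma 2:** Under Assumptions 1–3, $\liminf_{B\to\infty}B^2(J_{\rm c}(B)-J_\infty)\ge\rho$.

*Proof:* Fix $V\in C^2(\mathbb R^n)$ and a causal controller. Apply (4) on $D$, and use $\gamma\ge0$ and the Markov property:

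$$(1+CB^{-3/2})\,\mathbb E\,\ell(u_k,w_k)+\mathbb E\big[\Phi(x_{k+1},w_{k+1})-\Phi(x_k,w_k)\big]\ge B^{-2}\big(\min_D\mathcal FV-\pi\varepsilon_B\big).$$

The function $\Phi$ is bounded for $x\in BD$, so its increments vanish in the time average. The resulting bound does not depend on the controller. Let $B\to\infty$, and then take the supremum over $V$. ∎

## III. A PRICE-FEEDBACK ALGORITHM FOR CVEM

We now show that ECMS approaches the bound of Lemma 2. The controller is specified by expressing the stored energy as a function of the price. In these coordinates, the buffer limits become a bound on a gradient, and controllers can be added together.

### A. Price Laws

A *price law* is a function $f\in C^2(\mathbb R^n)$ such that, for some $c>0$ and all $y$,

$$\nabla f(y)\in D,\qquad \nabla^2f(y)\succeq c(1+|y|)^{-5/4}I. \tag{5}$$

Its *level* is the finite nonnegative number

$$r(f)=\tfrac12\sup_y\Big\{\operatorname{tr}\big(\Sigma\,\nabla^2f(y)^{-1}\big)-|y|_H^2\Big\}. \tag{6}$$

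Price laws form a convex set, and $r$ is convex on this set because matrix inversion is operator convex. One example is $f_0(y)=\sum_i\phi(y_i)$, where $\phi$ is even and $\phi''(t)=c(1+t^2)^{-5/8}$ with $c$ small.

We will use the following scaling rule. If $f$ satisfies (5) with $aD$ in place of $D$, then $f(\cdot/a)$ is a price law of level $a^2r(f)$.

> **ALGORITHM 1: Price Feedback**
>
> **Initialization:** Select a price law $f$. Move the state to $B\nabla f(0)$ along a straight line, with steps $|u_k|\le\underline u$.
>
> **At each later time $k$:**
> 1. Solve $\nabla f(y_k)=x_k/B$, i.e., minimize the convex function $f(y)-y^\top x_k/B$.
> 2. Set $p_k=p^*-y_k/B$.
> 3. Apply $u_k\in\arg\min_u\{\varphi(u,w_k)-p_k^\top u\}$.

Step 3 is the usual instantaneous ECMS problem and contains no state constraint.

**Lemma 3:** Let Assumptions 1–3 hold, and let $f$ be a price law. For large $B$, Algorithm 1 is well defined and satisfies (1) for every load sequence. Its fuel rate $J_f(B)$ satisfies

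$$\limsup_{B\to\infty}B^2\big(J_f(B)-J_\infty\big)\le r(f).$$

*Proof:* The map $\nabla f$ is a diffeomorphism onto an open set $O\subseteq D$. Define $V$ on $O$ by $V(\nabla f(y))=y^\top\nabla f(y)-f(y)$. At the point $\nabla f(y)$, we have $\nabla V=y$ and $\nabla^2V=\nabla^2f(y)^{-1}$. Hence $\mathcal FV\le r(f)$ on $O$. We also have

$$c|y|^{3/4}-C\le V(\nabla f(y))\le C(1+|y|). \tag{7}$$

The upper bound holds because $\nabla f$ is bounded. The lower bound follows from (5) by integrating $\frac d{dt}V(\nabla f(ty))=t\,y^\top\nabla^2f(ty)\,y$ over $[0,1]$.

*One step.* Suppose that $x/B=\nabla f(y)$ with $|y|=O(B^{4/3})$, and let $|u|\le\bar u$. As long as $(x+tu)/B$ lies in $O$, the vector $y(t)=\nabla V((x+tu)/B)$ satisfies $|\dot y|\le C(1+|y|)^{5/4}/B$. For $t\le1$, the quantity $(1+|y(t)|)^{-1/4}$ therefore changes by at most $C/B$. Its initial value is at least $cB^{-1/3}$. Thus $1+|y(t)|$ stays within a factor two of $1+|y|$, the whole segment lies in $O$, and Lemma 1(a) applies with

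$$\bar S=C(1+|y|)^{5/4}B^{-2}=O(B^{-1/3}). \tag{8}$$

*Buffer limits.* The algorithm has $q=y/B$ and $\gamma=0$. By Assumption 2, $q^\top u\le e(q,w)\le\bar\ell-\underline u|q|$. Whenever (8) holds and $B$ is large, it follows that

$$G(x+u)-G(x)\le\bar\ell+1-\underline u|q|.$$

Thus $G$ increases by at most $\bar\ell+1$, and only when $|q|\le(\bar\ell+1)/\underline u$. At such points, (7) gives $G\le C_0B$ for a constant $C_0$. Conversely, $G\le(C_0+1)B$ implies $|y|=O(B^{4/3})$ by (7), so that (8) holds. By induction, $x_k\in BO$ and $G(x_k)\le(C_0+1)B$ at all times after the initialization.

*Fuel.* On this invariant set, Lemma 1(a), (2) and (8) give

$$\Delta\le-c\min\{|y|^2B^{-2},\,|y|B^{-1}\}+C(1+|y|)^{5/4}B^{-2}.$$

There is a constant $Y$ such that, for large $B$, the right-hand side is negative on the part of the invariant set where $|y|\ge Y$. On the compact set $\nabla f(\{|y|\le Y\})$, we use (4). In both cases,

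$$\Delta\le CB^{-3/2}\ell+B^{-2}\big(r(f)+\varepsilon_B(w)\big).$$

The function $\Phi$ is bounded on the invariant set. Averaging as in Lemma 2 completes the proof. ∎

### B. From Soft to Hard Limits

The next lemma starts from a design that respects the limits only while prices are moderate. It divides the buffers into a main part and a sequence of thin reserves. Each reserve runs the same design at a larger price scale.

**Lemma 4:** Let $V\in C^2(\mathbb R^n)$ be strongly convex, and let $r,a>0$ and $L\ge1$. Suppose that

$$|\nabla V(x)|_H^2\le8L^2r\quad\Longrightarrow\quad x\in aD\ \text{ and }\ \mathcal FV(x)\le r. \tag{9}$$

Then, for every $\eta>0$, there is a price law of level at most $(1+\eta)^2(1+2/L+6\eta)^2a^2r$.

*Proof:* On the interior of $(1+\eta)aD$, define the convex $C^2$ barrier

$$\beta(x)=\sum_i\frac{\max\{|x_i|-a,0\}^3}{(1+\eta)a-|x_i|}.$$

Let $g$ be the convex conjugate of $V+\beta$. Then $g\in C^2(\mathbb R^n)$, its gradient lies in $(1+\eta)aD$, and $0\prec\nabla^2g\preceq CI$.

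Put $\Lambda=8L^2r$. If $|y|_H^2\le\Lambda$, the solution of $\nabla V(x)=y$ lies in $aD$. There $\beta$ and its first two derivatives vanish, so $\nabla^2g(y)^{-1}=\nabla^2V(x)$. By (9),

$$\operatorname{tr}\big(\Sigma\,\nabla^2g(y)^{-1}\big)\le2r+|y|_H^2\qquad\text{for }|y|_H^2\le\Lambda. \tag{10}$$

For $j\ge1$, let $t_j=2^jL$ and $\alpha_j=2/t_j+\eta2^{-j/4}$. Set

$$f(y)=g(y)+\sum_{j\ge1}\alpha_jt_j\big(g(y/t_j)-g(0)\big). \tag{11}$$

The series converges locally in $C^2$. Since $\sum_j\alpha_j\le2/L+6\eta$, the gradient of $f$ lies in $(1+\eta)(1+2/L+6\eta)aD$.

All terms of (11) are convex, so (10) also holds for $f$. Any other $y$ satisfies $4^{j-1}\Lambda<|y|_H^2\le4^j\Lambda$ for some $j\ge1$. Then $|y/t_j|_H^2\le\Lambda$ and $2r<|y|_H^2/t_j^2$. Using $\nabla^2f(y)\succeq(\alpha_j/t_j)\nabla^2g(y/t_j)$ and (10), we find

$$\operatorname{tr}\big(\Sigma\,\nabla^2f(y)^{-1}\big)\le\frac{t_j}{\alpha_j}\Big(2r+\frac{|y|_H^2}{t_j^2}\Big)\le\frac{2|y|_H^2}{\alpha_jt_j}\le|y|_H^2 .$$

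Thus $r(f)\le r$. Moreover, $\nabla^2g\succeq cI$ on the compact set $\{|y|_H^2\le\Lambda\}$, and $\alpha_j/t_j\ge c\,2^{-5j/4}$. This gives the Hessian bound in (5). The scaling rule completes the proof. ∎

### C. The Inverse-Square Law

We can now identify the optimal causal performance.

**Theorem 1:** Under Assumptions 1–3,

$$\lim_{B\to\infty}B^2\big(J_{\rm c}(B)-J_\infty\big)=\rho=\inf\{r(f): f\text{ is a price law}\}.$$

In particular, for every $\varepsilon>0$ there is a price law, independent of $B$, for which Algorithm 1 satisfies (1) and $J_f(B)\le J_{\rm c}(B)+\varepsilon/B^2$ for all large $B$.

*Proof:* Lemmas 2 and 3 give $0\le\rho\le r(f)$ for every price law, so $\rho$ is finite. It remains to construct price laws with levels arbitrarily close to $\rho$.

*Step 1: Removing the singularity of $\Sigma$.* Let $\mathcal F_t$ and $\rho_t$ be defined by (3) with $\Sigma+tI$ in place of $\Sigma$. We claim that $\limsup_{t\downarrow0}\rho_t\le\rho$.

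Fix $\varepsilon\in(0,1)$ and a smooth function $\psi$ supported in $\varepsilon D$, with $\int\psi^2=1$. Suppose that $\mathcal F_tV\ge m$ on $D$, and let $W=V*\psi^2$. Integration by parts and Young's inequality give

$$\tfrac t2(\operatorname{tr}\nabla^2V)*\psi^2\le\tfrac\varepsilon2\,|\nabla V|_H^2*\psi^2+C_\varepsilon t^2,$$

where $C_\varepsilon$ does not depend on $V$. By Jensen's inequality,

$$\tfrac12\operatorname{tr}(\Sigma\nabla^2W)-\tfrac{1-\varepsilon}2|\nabla W|_H^2\ge m-C_\varepsilon t^2\qquad\text{on }(1-\varepsilon)D .$$

Using the function $(1-\varepsilon)W((1-\varepsilon)x)$ in (3) yields $\rho\ge(1-\varepsilon)^3(m-C_\varepsilon t^2)$. Hence $\rho_t\le(1-\varepsilon)^{-3}\rho+C_\varepsilon t^2$, which proves the claim.

*Step 2: A problem with soft limits.* Fix $\varepsilon\in(0,1)$ and $t>0$ with $\rho_t\le\rho+\varepsilon$. Put $r=\rho+3\varepsilon$, $L=1/\varepsilon$ and $\Lambda=8L^2r$. Choose a smooth, strongly convex $U\ge0$ with bounded Hessian such that

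$$U\le\varepsilon\ \text{ on }D,\qquad U(x)>r+\Lambda/2+\|x\|_\infty\ \text{ outside }(1+\varepsilon)D. \tag{12}$$

For example, add to $\varepsilon|x|^2/n$ a large multiple of $\sum_i\chi(x_i)$, where $\chi$ is smooth, even and convex, has bounded second derivative, and vanishes exactly on $[-1,1]$.

For $\delta>0$, consider the diffusion $dX=b\,d\tau+(\Sigma+tI)^{1/2}d\mathsf W$ with $X_0=x$, where $\mathsf W$ is a Brownian motion and $b$ is an adapted control. Let

$$V(x)=\inf_b\ \mathbb E\int_0^\infty e^{-\delta\tau}\Big(\tfrac12b_\tau^\top H^{-1}b_\tau+U(X_\tau)\Big)d\tau .$$

Averaging two controls from initial points $x,x'$ saves at least

$$c\,\mathbb E\int_0^1\big(|b-b'|^2+|X-X'|^2\big)d\tau\ge c'|x-x'|^2$$

relative to the mean of their costs. Thus $V$ is strongly convex. Using one control from the three points $x$ and $x\pm z$ shows that $V$ is semiconcave. Hence $V\in C^{1,1}$.

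By dynamic programming [17], $V$ is a viscosity solution of

$$\delta V=\mathcal F_tV+U, \tag{13}$$

and therefore satisfies this equation almost everywhere. Then $\operatorname{tr}((\Sigma+tI)\nabla^2V)$ equals a locally Lipschitz function. Interior regularity for Poisson's equation [18, Ch. 4] gives $V\in C^2$, so (13) holds everywhere.

*Step 3: Verification of (9).* By the definition of $\rho_t$, some $x^\circ\in D$ has $\mathcal F_tV(x^\circ)\le\rho+\varepsilon$. Hence $\delta V(x^\circ)\le\rho+2\varepsilon$.

Choose $\delta$ so small that $\delta|y||x-z|\le\frac\varepsilon3(1+\|x\|_\infty)$ for all $x\in\mathbb R^n$, $z\in D$ and $|y|_H^2\le\Lambda$. If $|\nabla V(x)|_H^2\le\Lambda$, convexity gives

$$\delta V(x)\le\rho+2\varepsilon+\tfrac\varepsilon3(1+\|x\|_\infty),\qquad \mathcal F_tV(x)\ge-\Lambda/2 .$$

By (13), $U(x)\le r+\Lambda/2+\|x\|_\infty$. By (12), $x\in(1+\varepsilon)D$. Using convexity once more, $\mathcal FV(x)\le\mathcal F_tV(x)\le\delta V(x)\le r$.

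Thus (9) holds with $a=1+\varepsilon$. Lemma 4 with $\eta=\varepsilon$ gives a price law of level at most $(1+\varepsilon)^4(1+8\varepsilon)^2(\rho+3\varepsilon)$. Let $\varepsilon\to0$. ∎

The optimal causal controller may use the entire load history. Theorem 1 shows that, to leading order, prices that depend only on the stored energies do as well. When $H$ is diagonal, and in particular for one buffer, the solution has a closed form.

**Corollary 1:** Let Assumptions 1–3 hold with $H$ diagonal. Then, for every $\Sigma$,

$$\rho=\frac{\pi^2}8\sum_i\frac{\Sigma_{ii}^2}{H_{ii}} .$$

This value is approached by price laws that converge, in the interior of the buffer range, to the tangent rule

$$p_i=p_i^*-\frac{\pi\,\Sigma_{ii}}{2H_{ii}B}\tan\frac{\pi x_i}{2B} \tag{14}$$

in every coordinate with $\Sigma_{ii}>0$. (In these formulas, $\pi$ is the number $3.14\ldots$)

*Proof:* Let $\rho_0$ be the stated value, and put

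$$V_a(x)=-\sum_i\frac{\Sigma_{ii}}{H_{ii}}\ln\cos\frac{\pi x_i}{2a}.$$

Differentiation gives $\mathcal FV_a=\rho_0/a^2$ in the interior of $aD$. For $a>1$, the restriction of $V_a$ to $D$ has a $C^2$ extension to $\mathbb R^n$. Hence $\rho\ge\rho_0$.

Conversely, let $f$ be the sum of the conjugates of the nonzero summands of $V_1$. Its Hessian is diagonal, and $\Sigma_{ii}/\partial_i^2f=\pi^2\Sigma_{ii}^2/(4H_{ii})+H_{ii}y_i^2$ whenever $\Sigma_{ii}>0$. Therefore $f+\eta f_0$ satisfies (5) with $(1+\eta)D$ in place of $D$, and $r(f+\eta f_0)\le\rho_0$. Apply the scaling rule and let $\eta\to0$. ∎

For $n=1$, the feedback (14) induces, to leading order, the tangent drift found for Brownian motion in [13].

## IV. A SCALABLE DESIGN

The proof of Theorem 1 uses a partial differential equation in $n$ variables. This section replaces it by a semidefinite program and compares the resulting controller with the off-line optimum. We assume that $\Sigma\ne0$, since otherwise $\rho=0$.

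### A. A Semidefinite Program

Over symmetric matrices $K$ and diagonal matrices $N$, let

$$s=\max\Big\{\tfrac12\operatorname{tr}(\Sigma K)-\tfrac12\operatorname{tr}N\ :\ \begin{bmatrix}N&K\\K&H^{-1}\end{bmatrix}\succeq0\Big\}. \tag{15}$$

The constraint is equivalent to $KHK\preceq N$. The matrix

$$K(N)=H^{-1/2}\big(H^{1/2}NH^{1/2}\big)^{1/2}H^{-1/2}$$

satisfies it with equality, and dominates every feasible $K$ because the square root is operator monotone. Hence $s$ is the maximum of

$$v(N)=\tfrac12\operatorname{tr}(\Sigma K(N))-\tfrac12\operatorname{tr}N$$

over diagonal $N\succeq0$. The first term is continuous and homogeneous of degree $1/2$, so the maximum is attained and $s>0$.

For $\mu>0$, let $N$ maximize $v$ subject to the additional constraint $N\succeq\mu I$. Put

$$K=K(N),\qquad A=HK,\qquad \tau=\operatorname{tr}(\Sigma K),\qquad X(t)=\int_0^te^{-zA}\,\Sigma\,e^{-zA^\top}dz .$$

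The eigenvalues of $A$ are positive, so $X=X(\infty)$ exists and $AX+XA^\top=\Sigma$.

**Lemma 5:** We have $X_{ii}\le1$ for all $i$, and $\operatorname{tr}(NX)=\tau/2$. As $\mu\to0$, $\tau\to4s$ and $\operatorname{tr}N\to2s$.

*Proof:* Differentiating $KHK=N$ gives $dK\,A+A^\top dK=dN$. Hence $\operatorname{tr}(\Sigma\,dK)=\operatorname{tr}(X\,dN)$, and $\partial v/\partial N_{ii}=(X_{ii}-1)/2$. By optimality, $X_{ii}\le1$, with equality when $N_{ii}>\mu$.

Multiplying the Lyapunov equation by $K$ and taking traces gives $\tau=2\operatorname{tr}(NX)$. Therefore $0\le\operatorname{tr}N-\tau/2\le n\mu$. The two limits follow because $v(N)=(\tau-\operatorname{tr}N)/2\to s$. ∎

### B. An Explicit Price Law

Let $\theta=\sqrt{2\ln(4010\,n)}$ and $\kappa=\tau e^{-\theta^2/2}/(16n)$. Define

$$V(x)=\tfrac14x^\top Kx+\kappa\sum_{i=1}^n\int_0^\infty e^{\theta^2X_{ii}(t)/2}\Big(\cosh\big(\theta(e^{-tA}x)_i\big)-1\Big)dt. \tag{16}$$

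This function is smooth and strongly convex. Its second term charges for future excursions of each buffer under the linear feedback with matrix $A$.

**Lemma 6:** The function (16) satisfies (9) with $r=5\tau/16$, $L=10$ and $a=\theta$.

*Proof:* Let $\mathcal L=\frac12\operatorname{tr}(\Sigma\nabla^2)-(Ax)^\top\nabla$. Expanding $|\nabla V-Kx|_H^2\ge0$ gives

$$\mathcal FV\le\mathcal LV+\tfrac12x^\top Nx .$$

For the first term of (16), $\mathcal L(\frac14x^\top Kx)=\tau/4-\frac12x^\top Nx$.

The functions $F_i(t,x)=e^{\theta^2X_{ii}(t)/2}\cosh(\theta(e^{-tA}x)_i)$ satisfy $\mathcal LF_i=\partial_tF_i$. Thus $\mathcal L$ maps the $i$th integral in (16) to $e^{\theta^2X_{ii}/2}-\cosh(\theta x_i)$. Since $X_{ii}\le1$,

$$\mathcal FV(x)\le\frac\tau4+\frac\tau{16}-\kappa\sum_i\cosh(\theta x_i)\le r .$$

If $|\nabla V(x)|_H^2\le800r$, convexity gives $\mathcal FV(x)\ge-400r$. Then

$$e^{\theta|x_i|}\le2\cosh(\theta x_i)\le802\,r/\kappa=4010\,n\,e^{\theta^2/2}=e^{\theta^2},$$

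so $|x_i|\le\theta$. ∎

Let $\hat f$ be the price law obtained from (16) by formula (11) and the scaling rule. Its construction needs no grid on the state space.

### C. Comparison with the Global Off-Line Solution

**Theorem 2:** Let Assumptions 1–3 hold with $\Sigma\ne0$, and let $\mu$ and $\eta$ be sufficiently small. Then

$$s\le\rho\le r(\hat f)\le(30+4\ln n)\,s \tag{17}$$

and

$$\liminf_{B\to\infty}B^2\big(J_{\rm o}(B)-J_\infty\big)\ge s/4. \tag{18}$$

Consequently, Algorithm 1 with the law $\hat f$ satisfies

$$\limsup_{B\to\infty}\frac{J_{\hat f}(B)-J_\infty}{J_{\rm o}(B)-J_\infty}\le120+16\ln n .$$

*Proof:* For an optimal pair $(K,N)$ in (15), the function $\frac12x^\top Kx$ satisfies $\mathcal F(\frac12x^\top Kx)\ge s$ on $D$. Hence $s\le\rho$. Theorem 1 gives $\rho\le r(\hat f)$. By Lemmas 4–6, $r(\hat f)$ has an upper bound that tends, as $\mu,\eta\to0$, to

$$1.2^2\cdot\theta^2\cdot\tfrac54s=3.6\,s\ln(4010\,n)<(30+4\ln n)\,s .$$

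This proves (17). To prove (18), we use prices that depend on both the past and the future load.

*Step 1: A dual bound.* Extend the stationary chain to all integer times, and put $\xi_j=u^*(w_j)$. Define

$$\Gamma(t)=\tfrac14Ke^{-|t|A/2},\qquad q_k=B^{-2}\sum_{j\in\mathbb Z}\Gamma\big((j-k)/B^2\big)\,\xi_j .$$

The sequence $q_k$ is stationary, and $|q_k|\le C$. Every feasible trajectory, causal or not, satisfies

$$\ell(u_k,w_k)\ge e(q_k,w_k)-q_k^\top(x_{k+1}-x_k).$$

Summing by parts and using $\|x_k\|_\infty\le B$ gives

$$J_{\rm o}(B)-J_\infty\ge\mathbb E\,e(q_0,w_0)-B\,\mathbb E\|q_1-q_0\|_1. \tag{19}$$

*Step 2: Moments.* The autocovariances of $\xi$ are absolutely summable with sum $\Sigma$. The kernel $\Gamma$ is Lipschitz and decays exponentially, and $\Gamma'(t)=-\frac18\operatorname{sign}(t)Ne^{-|t|A/2}$ for $t\ne0$. Passing from Riemann sums to integrals and using Lemma 5, we obtain

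$$\begin{aligned}
B^2\,\mathbb E[q_0^\top\xi_0]&\to\operatorname{tr}(\Gamma(0)\Sigma)=\tau/4,\\
B^2\,\mathbb E|q_0|_H^2&\to\int_{\mathbb R}\operatorname{tr}(H\Gamma\Sigma\Gamma^\top)\,dt=\tfrac14\operatorname{tr}(NX)=\tau/8,\\
B^6\,\mathbb E\big[(q_1-q_0)_i^2\big]&\to\int_{\mathbb R}(\Gamma'\Sigma\Gamma'^\top)_{ii}\,dt=N_{ii}^2X_{ii}/16 .
\end{aligned} \tag{20}$$

By the Cauchy–Schwarz inequality, $B\,\mathbb E\|q_1-q_0\|_1\le B^{-2}(\frac14\operatorname{tr}N+o(1))$.

We also need a fourth moment. Write $\xi_j=\sum_{l\ge0}(\mathbb E_{j-l}-\mathbb E_{j-l-1})\xi_j$, where $\mathbb E_i$ conditions on the loads up to time $i$. For each $l$, the summands are martingale differences in $j$, bounded by $C\vartheta^l$. Burkholder's inequality then gives, for deterministic matrices $a_j$,

$$\mathbb E\Big|\sum_ja_j\xi_j\Big|^4\le C\Big(\sum_j\|a_j\|^2\Big)^2. \tag{21}$$

*Step 3: Separating the price from the current load.* Let $d(q,w)=q^\top u^*(w)-e(q,w)$. This function is nonnegative and convex in $q$, and its $\pi$-mean is $-\bar e(q)$. Split $q_0=q^{\rm near}+q^{\rm far}$, where $q^{\rm near}$ collects the terms with $|j|<m=\lceil B^{1/2}\rceil$. For fixed $\varepsilon\in(0,1)$, convexity gives

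$$d(q_0,w_0)\le\varepsilon\,d\Big(\frac{q^{\rm near}}\varepsilon,w_0\Big)+(1-\varepsilon)\,d\Big(\frac{q^{\rm far}}{1-\varepsilon},w_0\Big).$$

The vector $q^{\rm near}/\varepsilon$ lies in a deterministic cube of side $O(B^{-3/2})$ centered at zero. On this cube, $d(\cdot,w_0)$ is at most the sum of its values at the vertices. By (2), the first term therefore has mean $O(B^{-3})$.

By Assumption 1, the law of $(w_{-m},w_0,w_m)$ is within $C\vartheta^m$ of $\pi\otimes\pi\otimes\pi$ in total variation. By the Markov property, the joint law of $w_0$ and $(w_j)_{|j|\ge m}$ is then within $C\vartheta^m$ of the product of its marginals. The second term is bounded, so its mean is

$$-(1-\varepsilon)\,\mathbb E\,\bar e\big(q^{\rm far}/(1-\varepsilon)\big)+o(B^{-2}).$$

Assumption 3 and (2) give $-\bar e(q)\le(\frac12+\varepsilon)|q|_H^2+C_\varepsilon|q|^4$. Moreover, $\mathbb E|q^{\rm far}|^4=O(B^{-4})$ by (21), and $B^2\mathbb E|q^{\rm far}|_H^2\to\tau/8$ by (20). Letting $B\to\infty$ and then $\varepsilon\to0$ yields

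$$\limsup_{B\to\infty}B^2\,\mathbb E\,d(q_0,w_0)\le\tau/16 .$$

*Step 4: Conclusion.* Since $e(q_0,w_0)=q_0^\top\xi_0-d(q_0,w_0)$, inequality (19) gives

$$\liminf_{B\to\infty}B^2(J_{\rm o}(B)-J_\infty)\ge\frac\tau4-\frac\tau{16}-\frac{\operatorname{tr}N}4 .$$

This holds for every $\mu>0$. By Lemma 5, the right-hand side tends to $s/4$ as $\mu\to0$, which proves (18). The last assertion follows from (17), (18) and Lemma 3. ∎

Theorem 2 also bounds the value of preview in terms of hardware. For any $\lambda>\sqrt{120+16\ln n}$ and large $B$, Algorithm 1 with buffers of size $\lambda B$ uses less fuel than the global off-line solution with buffers of size $B$.

## V. EXAMPLES

*Quadratic engine.* An engine that burns $c_1z+\frac12c_2z^2$ at output $z$, with $c_2>0$, shares a node with a lossless battery. The load takes the two values $\bar w\pm a$ and switches with probability $\nu\in(0,1)$ at each step. Suppose that both values are interior to the engine range and that the battery power limit exceeds $a$. Then $p^*=c_1+c_2\bar w$, $u^*(w)=\bar w-w$, $H=1/c_2$ and $\Sigma=a^2(1-\nu)/\nu$. Corollary 1 gives

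$$J_{\rm c}(B)=c_1\bar w+\tfrac12c_2\bar w^2+\frac{\pi^2c_2\,a^4(1-\nu)^2}{8\nu^2B^2}+o(B^{-2}).$$

The excess fuel thus grows with the fourth power of the load amplitude.

*Linear converters.* Let the demand be a constant $\bar w\ge1$, and let $|u|\le1$. Suppose that the fuel per unit of engine output, $w_k$, is independent over time and uniform on $[1,3]$. Then $\varphi(u,w)=w(\bar w+u)$, and the ECMS decision switches between $u=\pm1$. Nevertheless,

$$\bar h(p)=2\bar w-\tfrac12-\tfrac12(p-2)^2\qquad\text{for }p\in[1,3].$$

Hence Assumption 3 holds with $H=\Sigma=1$, and $\rho=\pi^2/8$.

*Coupled buffers.* Suppose that several buffers on the node of the first example draw powers $u_i+\frac12r_iu_i^2$ with $r_i>0$, as in the quadratic converter model of [1]. Where no power limit is active,

$$\nabla_u^2\varphi=(c_1+c_2z)\operatorname{diag}(r_i)+c_2\,gg^\top,\qquad g_i=1+r_iu_i .$$

If the marginal fuel and the $g_i$ are positive, the inverse of this matrix has negative off-diagonal entries. When the minimizers at $p^*$ are unique and of this type, $H$ is not diagonal. Corollary 1 then no longer applies, but Theorems 1 and 2 do.

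## VI. CONCLUSIONS

For buffers without self-discharge and under Assumptions 1–3, the optimal causal CVEM controller has excess fuel $(\rho+o(1))/B^2$. ECMS with a static price law approaches this performance while respecting the buffer limits, and the design of the law is a convex problem even when the converters are nonconvex. One semidefinite program yields a law whose asymptotic excess is within a factor logarithmic in $n$ of that of the global off-line solution.

The results are asymptotic for a fixed network, and we have not quantified how large $B$ must be. The design requires $p^*$, $H$ and $\Sigma$. Dual functions with a kink at $p^*$, which arise for linear converters of fixed efficiency, are not covered. We do not know whether the logarithm is necessary in the comparison between causal and off-line control.

## REFERENCES

[1] G. P. Padilla, G. Belgioioso, and M. C. F. Donkers, "Global solutions to the complete vehicle energy management problem via forward-backward operator splitting," in *Proc. IEEE Conf. Decision and Control*, 2019.

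[2] T. C. J. Romijn, M. C. F. Donkers, J. T. B. A. Kessels, and S. Weiland, "A distributed optimization approach for complete vehicle energy management," *IEEE Trans. Control Syst. Technol.*, 2018.

[3] C.-C. Lin, H. Peng, and J. W. Grizzle, "A stochastic control strategy for hybrid electric vehicles," in *Proc. American Control Conf.*, 2004.

[4] C. Musardo, G. Rizzoni, Y. Guezennec, and B. Staccia, "A-ECMS: An adaptive algorithm for hybrid electric vehicle energy management," *Eur. J. Control*, 2005.

[5] M. Sivertsson and L. Eriksson, "Design and evaluation of energy management using map-based ECMS for the PHEV benchmark," *Oil Gas Sci. Technol.*, 2015.

[6] R. A. Berry and R. G. Gallager, "Communication over fading channels with delay constraints," *IEEE Trans. Inf. Theory*, 2002.

[7] M. J. Neely, "Optimal energy and delay tradeoffs for multiuser wireless downlinks," *IEEE Trans. Inf. Theory*, 2007.

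[8] R. Srivastava and C. E. Koksal, "Basic performance limits and tradeoffs in energy-harvesting sensor nodes with finite data and energy storage," *IEEE/ACM Trans. Netw.*, 2013.

[9] J. Qin, Y. Chow, J. Yang, and R. Rajagopal, "Control of generalized energy storage networks," arXiv:1504.05661, 2015.

[10] S. Li, A. Shetty, K. Poolla, and P. Varaiya, "Optimal resource procurement and the price of causality," arXiv:1906.02907, 2019.

[11] J. Anunrojwong, A. Kumar, and R. Kumar, "Trading with the STARS: Algorithm design & spectrum of fundamental limits for trading with storage," arXiv:2610.07285, 2026.

[12] J.-M. Lasry and P.-L. Lions, "Nonlinear elliptic equations with singular boundary conditions and stochastic control with state constraints," *Math. Ann.*, 1989.

[13] M. Lifshits and E. Setterqvist, "Energy of taut strings accompanying Wiener process," *Stochastic Process. Appl.*, 2015.

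[14] H. J. Kushner, *Approximation and Weak Convergence Methods for Random Processes*. MIT Press, 1984.

[15] I. Karatzas, J. P. Lehoczky, S. P. Sethi, and S. E. Shreve, "Explicit solution of a general consumption/investment problem," *Math. Oper. Res.*, 1986.

[16] S. Boyd, L. El Ghaoui, E. Feron, and V. Balakrishnan, *Linear Matrix Inequalities in System and Control Theory*. SIAM, 1994.

[17] W. H. Fleming and H. M. Soner, *Controlled Markov Processes and Viscosity Solutions*, 2nd ed. Springer, 2006.

[18] D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*. Springer, 2001.
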